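# Covariate Adjustment Need Not Be Prespecified in Information Adaptive Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Confirmatory trials fix their covariate adjustment, or the algorithm that selects it, before anyone sees a treatment comparison. We show that an information adaptive design can drop this requirement at no first-order cost. An analyst requests $k$ treatment effect estimates, at freely chosen times and with arbitrary bounded working models, choosing each after seeing the earlier ones. The estimates are released with vanishing noise. We construct a reweighted, orthogonalized statistic that has the canonical group sequential limit, under the null and local alternatives, for every strategy of the analyst, provided $k=o(n/\log^2 n)$ in a trial of size $n$. Standard boundaries then give the planned Type I error and power. Asymptotically, the trial ends as soon as any submitted estimator is precise enough. We also prove two converses. If a large constant times $n$ estimates are released, no valid test can guarantee an appreciable gain from adjustment. If the sample size is fixed in place of the information, two estimates already force a loss of power.

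## 1 Introduction

Adjusting for prognostic baseline variables can substantially reduce the size of a randomized trial (Tsiatis et al., 2008). Van Lancker, Betz and Rosenblum (2022) showed how to obtain this reduction in a group sequential design (GSD). They orthogonalize a sequence of estimators so that it acquires the independent increments of efficient estimators (Scharfstein et al., 1997; Jennison and Turnbull, 1997). They then time the analyses by accrued information, following Mehta and Tsiatis (2001). Tsiatis and Davidian (2025) characterize the linear combinations that have independent increments.

An obstacle that remains is prespecification. These results concern a fixed number of estimators chosen in advance, when little may be known about which variables are prognostic. The restriction has a good reason: an analyst who sees unblinded estimates can search for an adjustment that makes the effect significant.

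Existing approaches relax it in limited ways. One can prespecify a selection algorithm (Van Lancker, Díaz and Vansteelandt, 2024; Zhou et al., 2026). One can adjust each participant with a model built from earlier participants (Li and Zhao, 2026), but an adjustment found late then helps only those who come later. One can condition on what the analyst saw or selected (Tian and Taylor, 2018; Rasines and Young, 2023; Sarfati and Vilfort, 2026), which discards information. Conditioning on a nearly exact treatment effect estimate discards nearly all the information it carries. Finally, adaptive data analysis protects every reported estimate by adding noise (Dwork et al., 2015). For $k$ Gaussian queries this inflates the worst-case squared error by a factor of order $\sqrt k$ (Wang et al., 2016).

We show that none of these costs is necessary for the primary test. Our analyst sees almost exact unblinded estimates, may know the data distribution, and may be trying to produce a false positive. The working models need not converge or belong to a class of limited complexity. They apply retrospectively to participants already observed. Nevertheless, our statistics have the same limit as in a fully prespecified GSD, and they retain the information that was released (Theorem 1). For the null hypothesis of no effect at all, the analyst may also inspect all blinded records (Theorem 2).

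The number of estimates allowed is optimal up to logarithmic factors, and the corresponding guarantee is impossible at a fixed sample size (Theorem 3). Thus the gain from an unplanned adjustment can be collected in full as a reduction in sample size, but not as an increase in power.

Several ingredients have precedents. Stopping on information restores normality in other adaptive problems (Lai and Siegmund, 1983; see also Robbins and Siegmund, 1974). Noise scaled to the variance of a query appears in Feldman and Steinke (2018). Our weights are reciprocals of the likelihood ratios that define privacy loss, and their linearization is the Gaussian decomposition used by Rasines and Young (2023). The main technical step is an exact identity that joins the released and unreleased parts of the data in one central limit theorem.

Section 2 describes the data and the analyst. Section 3 gives the method and its properties. Section 4 treats the resulting design and the converses, and Section 5 discusses limitations. Proofs are in the appendices.

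## 2 Data Structure, Estimands and Queries

### 2.1 Data Structure

A participant's record $X$ contains an entry time $E$, baseline variables $W$, a randomized arm $A\in\{0,1\}$, and follow-up data including an outcome $Y$. Records are independent draws from a law $P$ that may depend on $n$. We write $Pf=\int f\,dP$, holding $f$ fixed if it is random.

An independent statistical center holds the records. It divides them at random into a main sample $X_1,\dots,X_n$ and a small *reference sample* $X'_1,\dots,X'_m$, which is used to estimate covariances. These counts include everyone who would enter if the trial ran to its maximum duration.

We use $|\cdot|$ for Euclidean length and $\|\cdot\|$ for operator norm. An event has *overwhelming probability* if its complement has probability $o(n^{-C})$ for every $C$.

### 2.2 Estimands and Queries

The estimand $\theta$ is prespecified. We consider $\theta=\theta_0+h/\sqrt n$ with $h$ fixed, so that $h=0$ is the null hypothesis.

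In each round $j=1,\dots,k$, the analyst chooses a calendar time $t_j\ge t_{j-1}$ and two functions of the part of a record available at that time. These are an *effect query* $q_j$ and an *auxiliary query* $p_j$. For a constant $B\ge1$, they always satisfy
$$|q_j|\le B,\qquad |p_j|\le B,\qquad \sqrt n\,|Pq_j|\le B .$$
The center releases
$$a_j=\frac1{\sqrt n}\sum_{i=1}^n q_j(X_i)+e_j,\qquad a'_j=\frac1n\sum_{i=1}^n p_j(X_i)+\sigma\xi'_j, \tag{1}$$
where
$$e_j=\sigma\Big\{\xi^\circ_j+\frac1{\sqrt m}\sum_{l=1}^m g_l\,q_j(X'_l)\Big\}.$$
The $\xi^\circ_j,\xi'_j,g_l$ are independent standard normal variables known only to the center. For a fixed query, the noise has standard deviation $O(\sigma)$. Auxiliary queries may have any mean. They let the analyst obtain variances, losses and gradients for fitting working models.

A *strategy* is any measurable rule that chooses times and queries from earlier answers, private randomness, and announcements of the rounds in which formal analyses occurred. It may depend on $P$ and $n$. For the theory we let all $k$ rounds run, as if each analysis had ended with a decision to continue.

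The center assigns a *slope* $c_j$ to $q_j$, computed from the queries so far and the reference sample. Slopes are not released. We assume
$$\sum_{j=1}^k(\sqrt n\,Pq_j-hc_j)^2=o_P(\sigma^2), \tag{2}$$
$$0<\sigma\le1,\qquad m\le n,\qquad \frac{k\log^2n}{\sigma^6m}\to0. \tag{3}$$
Whenever $k=o(n/\log^2n)$, condition (3) can be met with $\sigma\to0$ and $m/n\to0$. Under the null, (2) holds for exactly unbiased estimating functions, whatever slopes are used.

For example, let $\theta$ be the difference in means of a bounded outcome observed after a fixed delay. Let $\pi=P(A=1)$ be known, and let $E$ be independent of $(W,A,Y)$. Two kinds of query are available.

- *Adjusted estimators.* For any bounded working models $f_0,f_1$, put
$$\psi=\frac{A\{Y-f_1(W)\}}{\pi}-\frac{(1-A)\{Y-f_0(W)\}}{1-\pi}+f_1(W)-f_0(W).$$
Take $q=C_t(\psi-\theta_0)$, where $C_t$ indicates that $Y$ is observed by time $t$. Then $Pq=F(t)(\theta-\theta_0)$ with $F(t)=PC_t$. The slope is the mean of $C_t$ in the reference sample.
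- *Imbalance checks.* For any bounded $f$, take $q=1(E\le t)(A-\pi)f(W)$, with slope zero.

The reference sample estimates $F$ uniformly within $O_P(m^{-1/2})$. The left side of (2) is therefore $O_P(k/m)$, so (2) holds for every strategy built from these queries.

## 3 Orthogonalizing Adaptively Chosen Estimators

### 3.1 Method

Fix $K$ information levels $0<I_1<\dots<I_K$, expressed as inverse variances divided by $n$.

We first give the intuition. Suppose the answers came from a Gaussian process with known covariance. Under the null, orthogonalization would turn each answer into a fresh normal increment whose variance is known before the answer is seen. The accumulated score would be a Brownian motion, and the analyst would control only its clock. Reading it at fixed information levels would remove that control. Real data are not Gaussian, and many queries can expose the difference (Proposition 1). We correct for this by weighting each participant by the likelihood ratio of the answers without and with that participant.

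Write $q=(q_1,\dots,q_k)^t$, and similarly $p,a,e,c$. The center proceeds as follows.

1. Compute
$$\widehat G=\frac1m\sum_l q(X'_l)q(X'_l)^t,\qquad \Gamma=\widehat G+\mathrm{Id}=LL^t,\qquad \Sigma=\widehat G+\sigma^2\Gamma=\Lambda\Lambda^t,$$
where $L$ and $\Lambda$ are lower triangular Cholesky factors.

2. Put $u=\Lambda^{-1}c$. The information after round $j$ is $J_j=u_1^2+\dots+u_j^2$, with $J_0=0$. Analysis $r$ occurs in the first round $\tau_r$ with $J_{\tau_r}\ge I_r$. If there is no such round, the analysis does not occur and we set $\tau_r=k$.

3. Let $\omega_{rj}$ be the fraction of $[J_{j-1},J_j]$ lying below $I_r$, or zero if this interval is a point. Put $u^{(r)}=(\omega_{rj}u_j)_j$ and $\beta_r=(\Lambda^t)^{-1}u^{(r)}$. Using an independent standard Brownian motion $\mathbb B$, put
$$N_r=\mathbb B(I_r)-\sum_j\omega_{rj}\{\mathbb B(J_j)-\mathbb B(J_{j-1})\}.$$

4. Define the $2k$-vectors
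$$\xi=\big(L^{-1}e/\sigma,\ \xi'\big),\qquad v_i=\Big(\frac{L^{-1}q(X_i)}{\sigma\sqrt n},\ \frac{p(X_i)}{\sigma n}\Big).$$
Obtain $v_{ri}$ from $v_i$ by zeroing the entries of rounds after $\tau_r$. Set
$$w_{ri}=\exp(-v_{ri}^t\xi-|v_{ri}|^2/2).$$

5. Let $b_r$ be the $2k$-vector whose $j$th entry is $\sigma^{-1}(L^{-1}\Lambda u^{(r)})_j$ for $j\le\tau_r$, and whose other entries vanish. Compute
$$S_r=\frac1{\sqrt n}\sum_{i=1}^n w_{ri}\,\beta_r^tq(X_i)+b_r^t\xi+N_r,\qquad Z_r=S_r/\sqrt{I_r}. \tag{4}$$

By triangularity, $\beta_r$ vanishes after coordinate $\tau_r$, and $S_r$ can be computed in round $\tau_r$. The term $N_r$ corrects for overshoot. When analysis $r$ occurs, its conditional variance is at most $J_{\tau_r}-I_r$.

The unweighted counterpart of (4) is
$$S_r^\circ=\beta_r^ta+N_r .$$
With unit slopes and no overshoot, $S_r^\circ/I_r$ is the combination of Van Lancker, Betz and Rosenblum (2022), applied to the released values.

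### 3.2 Properties

**Theorem 1 (Asymptotic properties).** *Assume (2) and (3). The following hold along every sequence of laws and strategies.*

*(a) For a standard Brownian motion $\mathbb W$,*
$$\big(S_r-h\min(I_r,J_k)\big)_{r\le K}\ \xrightarrow{D}\ \big(\mathbb W(I_r)\big)_{r\le K}.$$

*(b) With overwhelming probability, for all $j\le k$ and all nonzero $\gamma\in\mathbb R^k$ supported on the first $j$ coordinates,*
$$J_j\ \ge\ \frac{(\gamma^tc)^2}{(1+2\sigma^2)\,P(\gamma^tq)^2+2\sigma^2|\gamma|^2}.$$

Part (a) gives independent increments and the correct drift. When $\sigma\to0$, part (b) credits each submitted estimator with the information it would have had if prespecified. The same is true of linear combinations with coefficient vectors of bounded length.

Sponsors often hold the blinded records themselves. Consider 1:1 randomization and write $\widetilde A_i=2A_i-1$. Let the analyst see everything except the assignments and submit scores $\rho_{ij}\in[-B,B]$. Replace $q_j(X_i)$ by $\widetilde A_i\rho_{ij}$. No reference sample is needed: take $m=n$ and replace $q_j(X'_l)$ by $\rho_{lj}$.

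**Theorem 2 (Access to blinded records).** *Suppose the assignments are independent fair coins, independent of all other trial data, and (3) holds. For every strategy and choice of slopes, $(S_r)_{r\le K}\xrightarrow{D}(\mathbb W(I_r))_{r\le K}$. This also holds conditionally on any sequence of blinded data sets.*

The scores may be bounded rank or log-rank scores, predictions for participants still in follow-up, or residuals from any learning method.

The weights can be omitted when there are few rounds, but not in general.

**Proposition 1 (Role of the weights).**

*(a) In either theorem, if also $k\log n=o(\sigma^3\sqrt m)$, then $S_r-S_r^\circ\to0$ in probability.*

*(b) In the setting of Theorem 2, along a subsequence of $n$, there are blinded data and a strategy with $k=n^{3/4}+1$ for which an analysis at $I_1=1/8$ always occurs and $S_1^\circ\to\infty$ in probability.*

In part (b), plain orthogonalization has Type I error tending to one, although its covariance matrix is known exactly.

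## 4 Information Adaptive Design

### 4.1 Implementation

The protocol specifies the estimand, the admissible form of queries, the constants $(k,m,\sigma)$, the levels $I_r$, and standard stopping boundaries. The center compares $Z_r$ with these boundaries at each analysis that occurs.

By Theorem 1(a), the limiting Type I error is at most the nominal $\alpha$. Since the theorem covers every sequence of strategies, this holds uniformly over strategies. If $J_k\ge I_K$ with probability tending to one, the Type I error, power and stagewise stopping probabilities all converge to their planned values. To ensure this, one can size the trial conservatively and reserve the last round for the unadjusted estimator at the maximum duration.

Now take $\sigma\to0$ and $m/n\to0$ in the example of Section 2.2. Suppose the analyst submits an adjustment with $\mathrm{Var}(\psi)=V$, bounded away from zero, at a time when
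$$nF(t)\ge(1+\epsilon)\,nI_KV$$
for some fixed $\epsilon>0$. By Theorem 1(b), with probability tending to one the trial is over by that round. Here $nI_KV$ is the number of completed participants required by a design that prespecifies this estimator and knows its variance. It does not matter how or when the analyst found the adjustment.

### 4.2 What Cannot Be Relaxed

Consider $n$ fully observed participants. Let $W$ be uniform on $\{1,\dots,M\}$, let $\widetilde A$ be an independent fair sign, and let $Y\in\{-1,1\}$ satisfy
$$E(Y\mid A,W)=\lambda\chi(W)+\theta\widetilde A. \tag{5}$$
Here $\chi$ is an unknown function with values $\pm1$, and we test $\theta=0$ against $\theta=h/\sqrt n>0$. The unadjusted and optimal queries are $q^U=\widetilde AY$ and $q^O=\widetilde A\{Y-\lambda\chi(W)\}$. If prespecified, they give limiting powers
$$\pi_U=\Phi(h-z_\alpha),\qquad \pi_O=\Phi\big(h/\sqrt{1-\lambda^2}-z_\alpha\big),$$
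where $z_\alpha$ is the upper $\alpha$ quantile of the standard normal law.

A *procedure* is any randomized algorithm that sees the records, answers queries in sequence, and finally decides whether to reject. Queries have the form $\widetilde A\{cY-f(W)\}$ with $c\in\{0,1\}$ and $|f|\le1$.

The procedure is *$\gamma$-accurate* if, for nonrandom queries under the null, each answer has mean squared distance at most $\gamma^2$ from $n^{-1/2}\sum_iq_j(X_i)$. It is *valid for $k$ rounds* if it rejects with probability at most $\alpha+o(1)$, uniformly over null laws of the form (5) and $k$-round strategies.

**Theorem 3 (Converses).** *Fix $\alpha,\lambda\in(0,1)$ and $h>0$.*

*(a) For each $\epsilon>0$ there are $C,\gamma>0$ and a sequence $M=M_n$ with the following property. Every $\gamma$-accurate procedure that is valid for $Cn$ rounds has power at most $\pi_U+\epsilon+o(1)$, for some $\chi$ and some nonrandom list of at most $Cn$ queries containing $q^O$. For exact answers, the same holds with two rounds.*

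*(b) Let $M=n^3$. No $o(1)$-accurate procedure that is valid for two rounds has, uniformly in $\chi$, both power at least $\pi_U-o(1)$ on the list $(q^U,0)$ and power at least $\pi_O-o(1)$ on the list $(q^U,q^O)$.*

For comparison, when $k=o(n/\log^2n)$ our procedure is valid and $o(1)$-accurate. With $I_1$ slightly below $1/(1-\lambda^2)$, its power is arbitrarily close to $\pi_O$ on every list containing $q^O$. Part (a) therefore shows that its number of rounds is nearly optimal and that exact answers cannot be released.

Part (b) shows why the design must be information adaptive. At a fixed sample size, an optional adjustment gives the analyst a second chance at significance. At fixed information, it only brings the analysis forward.

## 5 Discussion

Information adaptive designs were proposed for covariate adjustment because the precision gain is unknown at the planning stage. Our results show that they also allow the adjustment itself to be unknown.

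There are several limitations. The guarantees are asymptotic, and we have not studied finite-sample performance. Condition (3) is demanding at ordinary trial sizes. The test is randomized, appreciably so if a single query greatly overshoots an information level. Theorem 1 covers bounded estimating functions satisfying (2), rather than all asymptotically linear estimators. A factor $\log^2n$ separates our upper and lower bounds on the number of rounds. Finally, we assume that releasing estimates does not change the law of the records. Effects of unblinding on recruitment or care must still be prevented by the conduct of the trial.

## Appendix A: A Central Limit Theorem Under Adaptive Querying

Let $X_1,\dots,X_n$, a random element $U$, and standard normal variables $\xi_1,\dots,\xi_d$ be mutually independent. The $X_i$ may have different laws, and $d$ may depend on $n$. Suppose
$$y_j=\sum_iv_{ij}(X_i)+\xi_j,\qquad \mathcal F_j=\sigma(U,y_1,\dots,y_j),$$
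where the functions $v_{ij}$ are determined by $\mathcal F_{j-1}$.

Let $b\in\mathbb R^d$ be predictable, and let $\tau_1\le\dots\le\tau_K\le d$ be stopping times. Let $f_{ri}(\cdot)$ be functions determined by $\mathcal F_{\tau_r}$ that integrate to zero under the law of $X_i$. Abbreviate $f_{ri}=f_{ri}(X_i)$ and $f_r=(f_{ri})_i$.

Let $V$ be the matrix with rows $v_i^t=(v_{ij}(X_i))_j$. Let $V_r$, with rows $v_{ri}^t$, be $V$ with the columns after $\tau_r$ set to zero. Define
$$T=b^t\xi+\sum_{r,i}f_{ri}\,e^{-v_{ri}^t\xi-|v_{ri}|^2/2},\qquad f=\sum_rf_r,\qquad z=b-\sum_rV_r^tf_r.$$

**Lemma 1.** *Suppose that always $|v_i|\le\delta$, where $\delta^2\log n\to0$, and that $|b|$ and $|f_r|$ are bounded by a fixed power of $n$. Suppose also that, with overwhelming probability,*
$$|f_r|=O(1),\quad \max_{r,i}|f_{ri}|=o(1),\quad \|V\|\delta\sqrt{\log n}=o(1),\quad |f|^2+|z|^2=s^2+o(1),$$
*where $s$ is constant and the bounds are deterministic. Then $T\xrightarrow{D}N(0,s^2)$.*

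### An exact identity

We use imaginary Gaussian noise, a device familiar from Stefanski (1989). Let $\eta$ be an independent standard normal vector and put $\zeta=\xi+\mathrm i\eta$. For real $x$, we have $E_\eta e^{x^t\zeta}=e^{x^t\xi-|x|^2/2}$. Put $F_i=\sum_rf_{ri}e^{-v_{ri}^t\zeta}$. We claim that
$$E\Big[e^{t\,b^t\zeta}\prod_{i=1}^n(1+tF_i)\Big]=1\qquad\text{for all real }t. \tag{6}$$

Expand the product. Each term is indexed by a set $\mathcal A$ of participants and labels $r(i)$, $i\in\mathcal A$. Its expectation is
$$t^{|\mathcal A|}E\Big[e^{x^t\xi-|x|^2/2}\prod_{i\in\mathcal A}f_{r(i)i}\Big],\qquad x=tb-\sum_{i\in\mathcal A}v_{r(i)i}.$$
Each $x_j$ is a bounded function of $(U,X_1,\dots,X_n,\xi_1,\dots,\xi_{j-1})$. The exponential is therefore a probability density. Under the measure it defines, $(U,X_1,\dots,X_n)$ keeps its law, and $\xi-x$ is an independent standard normal vector. In particular, the empty set contributes one.

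Otherwise, choose $i^*\in\mathcal A$ with the largest label $r^*$. For $j\le\tau_{r^*}$, the contribution of $X_{i^*}$ cancels from
$$y_j=\sum_iv_{ij}(X_i)+x_j+(\xi_j-x_j).$$
By induction on $j$, the answers stopped at $\tau_{r^*}$ are functions of $U$, $\xi-x$ and the other records. These variables are independent of $X_{i^*}$ under the new measure. They determine the function $f_{r^*i^*}$ and all the other factors. Integrating over $X_{i^*}$ gives zero, which proves (6).

### Approximation of its terms

Call a variable *negligible* if it tends to zero in every $L^l$, $l<\infty$. Put
$$D=\max_{r,i}|e^{-v_{ri}^t\zeta}-1|,\qquad R=b^t\zeta+\sum_iF_i,\qquad Q_l=\sum_iF_i^l.$$
Both $v_{ri}^t\xi$ and $v_{ri}^t\eta$ are sub-Gaussian with variance proxy $\delta^2$. For the first, this follows from predictability given the records. A union bound and $|e^x-1|\le|x|e^{|x|}$ give $\|D\|_{L^l}=O(\delta\sqrt{\log n})$ for each $l$.

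The polynomial bounds make the exceptional event in the lemma irrelevant to the estimates below. In particular, $|f|$ and $|z|$ are bounded in every $L^l$. Since $|F_i-\sum_rf_{ri}|\le D\sum_r|f_{ri}|$, the variable $Q_2-|f|^2$ is negligible, and so is each $Q_l$ with $l\ge3$.

Next, $E_\eta R=T$. Thus $R-T-\mathrm i z^t\eta$ has mean zero in $\eta$. Its gradient in $\eta$ is
$$-\mathrm i\sum_{r,i}f_{ri}\big(e^{-v_{ri}^t\zeta}-1\big)v_{ri},$$
which has length at most $\|V\|D\sum_r|f_r|$. We use the Gaussian inequality $E|\varphi-E\varphi|^l\le C_lE|\nabla\varphi|^l$, whose constant does not depend on dimension (Pisier, 1986). Applied to the real and imaginary parts, it shows that $R-T-\mathrm i z^t\eta$ is negligible.

### Convergence of moments

Define Hermite polynomials by $e^{tx-t^2v/2}=\sum_pH_p(x;v)t^p/p!$. As a power series in $t$, the integrand in (6) is
$$\exp(tR-t^2Q_2/2+t^3Q_3/3-\cdots).$$
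Its $p$th derivative at zero is $H_p(R;Q_2)$ plus finitely many monomials. Each of these contains some $Q_l$ with $l\ge3$ and has degree at most $p-3$ in $R$.

For fixed $n$, boundedness of $b,f_r,v_i$ justifies differentiating under the expectation. The derivative therefore has mean zero for $p\ge1$. Moreover,
$$E_\eta H_p(T+\mathrm i z^t\eta;|f|^2)=H_p(T;|f|^2+|z|^2).$$
Substituting the approximations above leaves error terms that are each a negligible variable times a power of $T$ of degree at most $p-1$. Hölder's inequality gives
$$|EH_p(T;s^2)|\le o(1)\big(1+\|T\|_{L^p}^{p-1}\big).$$
Since $H_p$ is monic, even values of $p$ show that all moments of $T$ are bounded. Hence $EH_p(T;s^2)\to0$ for every $p\ge1$. The moments of $T$ converge to those of $N(0,s^2)$, which proves Lemma 1. ∎

## Appendix B: Covariance Estimation

Let $G=Pqq^t$ and $G_n=n^{-1}\sum_iq(X_i)q(X_i)^t$, evaluated at the realized queries.

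**Lemma 2.** *Assume (3), and let $\kappa\to\infty$ sufficiently slowly. There is a deterministic*
$$\varepsilon=O\Big(\frac{\kappa\sqrt k\log n}{\sigma\sqrt m}\Big)=o(\sigma^2)$$
*such that, with overwhelming probability,*
$$\pm(\widehat G-G)\preceq\varepsilon(G+\mathrm{Id}),\qquad \pm(G_n-G)\preceq\varepsilon(G+\mathrm{Id}).$$

*Proof.* We study the records conditionally on the answers, as Jung et al. (2020) do for scalar queries.

Fix the analyst's private randomness. There are at most $(k+1)^K$ patterns of announcements, and each run agrees with the run in which its own pattern is supplied in advance. Our bounds will be uniform in the strategy. By a union bound, we may therefore assume that queries depend only on earlier answers. Also condition on the multipliers, assuming $\max_lg_l^2\le\kappa\log n$, which has overwhelming probability.

Changing one record in either sample shifts the conditional means of $(a,a')/\sigma$ by a predictable vector of squared length at most
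$$d_0^2=8B^2\kappa k\log n/(\sigma^2m).$$
Put $\varepsilon_0=d_0\sqrt{\kappa\log n}$. Let $\varphi,\varphi'$ be the densities of the answers for two such data sets. Under $\varphi$, the variable $\log(\varphi/\varphi')$ is at most $d_0^2/2$ plus a sub-Gaussian variable with variance proxy $d_0^2$. For large $n$,
$$\int\{\varphi-(1+\varepsilon_0)\varphi'\}_+\le e^{-\varepsilon_0^2/(8d_0^2)}=n^{-\kappa/8}. \tag{7}$$

Let $O_1,\dots,O_N$ be either sample. Let $\mathcal G_l$ be generated by all the answers and $O_1,\dots,O_l$. Let $\varrho_l$ be the density, relative to $P$, of $O_l$ given $\mathcal G_{l-1}$. By convexity, (7) is preserved when records are integrated out. Applying it in both directions and using Bayes' formula gives
$$E\,P(|\varrho_l-1|-\varepsilon_0)_+\le2n^{-\kappa/8}.$$

The matrix function
$$\mathcal M(x)=(G+\mathrm{Id})^{-1/2}q(x)q(x)^t(G+\mathrm{Id})^{-1/2}$$
is determined by $\mathcal G_0$. It satisfies $0\preceq\mathcal M\preceq kB^2\mathrm{Id}$ and $P\mathcal M\preceq\mathrm{Id}$. By Markov's inequality, with overwhelming probability, for all $l$,
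$$\|P(\varrho_l\mathcal M)-P\mathcal M\|\le\varepsilon_0+kB^2P(|\varrho_l-1|-\varepsilon_0)_+\le2\varepsilon_0. \tag{8}$$

We now use the matrix Freedman inequality (Tropp, 2011). For symmetric $k\times k$ martingale differences of norm at most $R_0$, the probability that their sum has norm at least $x$ while their predictable variation has norm at most $v$ is at most $2k\exp\{-x^2/(2v+2R_0x/3)\}$.

Apply this to $\mathcal M(O_l)-P(\varrho_l\mathcal M)$, with $R_0=kB^2$ and $x=N\varepsilon_0$. On (8), we may take $v=2NkB^2$. The resulting bound is at most $2k\exp\{-N\varepsilon_0^2/(6kB^2)\}$, which is $o(n^{-C})$ for every $C$. The lemma follows with $\varepsilon=3\varepsilon_0$. ∎

## Appendix C: Proofs of Theorems 1 and 2

### Reduction to Lemma 1

Let $U$ consist of the reference sample and the analyst's private randomness. Given $U$ and the main sample, integrate the multipliers out of the density of the answers through round $j$. At any given argument, the queries are fixed by that argument. The result is the normal density with covariance $\sigma^2\Gamma$ for the effect answers and $\sigma^2\mathrm{Id}$ for the auxiliary answers, both restricted to $j$ rounds.

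Ratios of successive densities show that the entries of $\xi$, ordered by round, are the standardized innovations. They are therefore independent standard normal variables, independent of $U$ and the main sample. Also,
$$y=(L^{-1}a/\sigma,\ a'/\sigma)=\sum_iv_i+\xi.$$
Row $j$ of $L$ is known before the answers of round $j$. Given $U$, the vector $y$ thus generates the same filtration as the answers. Since $\Gamma\succeq\mathrm{Id}$, we may take $\delta^2=2kB^2/(\sigma^2n)$.

The same triangularity shows that $b_r$ is predictable. From the definitions,
$$\beta_r^t\Sigma\beta_s=u^{(r)t}u^{(s)},\qquad |u^{(r)}|^2\le I_r,\qquad \beta_r^tc=\min(I_r,J_k). \tag{9}$$
Since $\sigma^2\Gamma\preceq\Sigma\preceq2\Gamma$, we have
$$|\beta_r|\le|L^t\beta_r|\le\sqrt{I_r}/\sigma,\qquad |b_r|\le\sqrt{2I_r}/\sigma.$$
Put
$$\mu_r=\beta_r^tPq,\qquad f_{ri}=n^{-1/2}\{\beta_r^tq(X_i)-\mu_r\}.$$
These functions are centered and determined by round $\tau_r$. Both $|\mu_r|$ and $\max_i|f_{ri}|$ are $O(\sqrt{k/n}/\sigma)=o(\sigma^2)$. The polynomial bounds in Lemma 1 follow from (3).

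### Independent increments property

On the event of Lemma 2, for large $n$,
$$\pm(\widehat G-G_n)\preceq4\varepsilon\Gamma,\qquad G_n\preceq3\Gamma. \tag{10}$$
Thus $\|V\|^2\le4/\sigma^2$, and $\|V\|\delta\sqrt{\log n}\to0$ by (3). It also follows that
$$f_r^tf_s=\beta_r^t\widehat G\beta_s+o(1),\qquad |f_r|=O(1).$$

Let $z_r=b_r-V_r^tf_r$ and $\bar q=n^{-1}\sum_iq(X_i)$. With all vectors and matrices restricted to the first $\tau_r$ rounds, the effect coordinates of $z_r$ are
$$\sigma L^t\beta_r+\sigma^{-1}L^{-1}(\widehat G-G_n)\beta_r+\sigma^{-1}\mu_rL^{-1}\bar q. \tag{11}$$
Its later coordinates vanish, as do those of $L^t\beta_r$.

By (10), the second term has length $O(\varepsilon/\sigma^2)=o(1)$. The third is $o(1)$ because $\bar q\bar q^t\preceq G_n\preceq3\Gamma$. The auxiliary coordinates of $z_r$ have length $O(\sqrt{k/n}/\sigma)=o(1)$. Consequently,
$$f_r^tf_s+z_r^tz_s=\beta_r^t(\widehat G+\sigma^2\Gamma)\beta_s+o(1)=u^{(r)t}u^{(s)}+o(1). \tag{12}$$

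The variable $N_r$ is the residual from projecting $\mathbb B(I_r)$ on the increments of $\mathbb B$ over the intervals $[J_{j-1},J_j]$. Given all variables other than $\mathbb B$, the vector $(N_r)$ is therefore centered normal with covariance
$$\min(I_r,I_s)-u^{(r)t}u^{(s)}. \tag{13}$$

Fix $x\in\mathbb R^K$. Apply Lemma 1 to the functions $x_rf_{ri}$ and the vector $\sum_rx_rb_r$. Append one last coordinate with $v_{ij}=0$, whose entry in $b$ is the conditional standard deviation of $\sum_rx_rN_r$. By (12) and (13), the limiting variance is $\sum_{r,s}x_rx_s\min(I_r,I_s)$. The Cramér–Wold theorem yields
$$\Big(\sum_iw_{ri}f_{ri}+b_r^t\xi+N_r\Big)_{r\le K}\xrightarrow{D}(\mathbb W(I_r))_{r\le K}.$$

### Drift and information

The statistic $S_r$ exceeds the $r$th component above by $\sqrt n\mu_r\cdot n^{-1}\sum_iw_{ri}$. We have $\max_i|w_{ri}-1|=O_P(\delta\sqrt{\log n})$. By (2), (9) and $|\beta_r|=O(1/\sigma)$,
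$$\sqrt n\mu_r=h\min(I_r,J_k)+o_P(1).$$
This proves Theorem 1(a).

For part (b), the Cauchy–Schwarz inequality gives $J_j\ge(\gamma^tc)^2/\gamma^t\Sigma\gamma$. Once $\varepsilon\le\sigma^2/2$, Lemma 2 bounds $\gamma^t\Sigma\gamma$ by the stated denominator.

For Theorem 2, condition on all blinded data, including those observed later, and take $X_i=\widetilde A_i$ in Lemma 1. Each contribution is exactly centered, so $\mu_r=0$. Since $\widetilde A_i^2=1$, we have $G_n=\widehat G$, and (10) holds with $\varepsilon=0$. The same argument applies without Lemma 2. ∎

## Appendix D: Proof of Proposition 1

**Part (a).** Let $f^\circ_i=n^{-1/2}\beta_r^tq(X_i)$, and pad $L^t\beta_r$ with zeros in the auxiliary coordinates. Then
$$S_r-S_r^\circ=\sum_if_i^\circ(w_{ri}-1+v_{ri}^t\xi)+(b_r-V_r^tf^\circ-\sigma L^t\beta_r)^t\xi.$$
Since $|f^\circ|=O_P(1)$, the first term is $O_P(\sqrt n\,\delta^2\log n)$. By the calculation in (11), the second is
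$$O_P\big\{\sqrt k\,(\varepsilon/\sigma^2+\sqrt{k/n}/\sigma)\big\}.$$
Both vanish if $\kappa$ grows slowly enough.

**Part (b).** Let $s\ge4$ be a power of two and $n=s^4$. Form $k_0=s^3$ blocks of size $s$. Within each block, repeat the mutually orthogonal patterns
$$\phi=(1,1,2,2),\qquad\psi=(-2,-2,1,1),\qquad Y=(1,-1,1,-1).$$
Let $H$ be a Hadamard matrix of order $k_0$. In round $j\le k_0$, give participant $i$ of block $\ell$ the score $H_{j\ell}\phi_i$, with slope zero. Multiplying the answers by $H^t/\sqrt{k_0}$ gives
$$y_\ell=s^{-1/2}\sum_{i\in\ell}\phi_i\widetilde A_i+N(0,7\sigma^2/2).$$
The noise terms are independent of each other and of the assignments.

The last score is $Y_i+\psi_i\sin y_\ell$, with slope one. It is orthogonal to all earlier scores, and $\Sigma_{kk}\le8$. Hence $J_k\ge1/8$, $e_k=O_P(1)$, and $S_1^\circ=a_k/8+O_P(1)$.

Independence of the signs gives
$$E\Big[\sin y_\ell\sum_{i\in\ell}\frac{\psi_i\widetilde A_i}{\sqrt s}\Big]
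=e^{-7\sigma^2/4}\prod_{i\in\ell}\cos\frac{\phi_i}{\sqrt s}\ \sum_{i\in\ell}\frac{\psi_i}{\sqrt s}\tan\frac{\phi_i}{\sqrt s}.$$
Within a block, $\sum\psi_i\phi_i=0$ and $\sum\psi_i\phi_i^3=3s$. The expectation is therefore $e^{-(5+7\sigma^2)/4}\{1+o(1)\}/s$.

These block terms are independent with bounded variances, and they enter $a_k$ with coefficient $k_0^{-1/2}$. Their total mean is of order $\sqrt{k_0}/s=\sqrt s$, and everything else is $O_P(1)$. Hence $S_1^\circ\to\infty$ in probability. ∎

## Appendix E: Proof of Theorem 3

Throughout, draw $\chi$ uniformly at random and write $\theta=h/\sqrt n$. Call each value of $W$ a cell.

**Part (a).** We show that an analyst under the null can imitate an honest analyst under the alternative.

*Reconstruction.* This step follows Dinur and Nissim (2003) and Dwork and Yekhanin (2008). Let $M$ be a power of two in $[Dn,2Dn)$, with $D\ge1$ to be chosen. Both analysts begin with the $M$ queries $\widetilde AH_{jW}$, where $H$ is a Hadamard matrix.

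Let $\Delta_w$ be the sum of the $\widetilde A_i$ in cell $w$. Under the null, accuracy gives
$$E\big|\sqrt nH^ta/M-\Delta\big|^2\le n\gamma^2.$$
Round the entries of $\sqrt nH^ta/M$ to values $\widehat\Delta_w\in\{-1,0,1\}$. Among cells with at most one participant, the expected number of errors is at most $4n\gamma^2$. With exact answers, the single query $\widetilde A(2n+1)^{-W}$ reveals $\Delta$ and replaces all $M$ queries.

*Two experiments.* In experiment 1 the parameters are $(\lambda,\theta)$, and the last query is $q^O$. In experiment 0 they are $(\lambda',0)$, where
$$\eta=\frac{\lambda\theta}{1-\theta^2},\qquad \lambda'=\frac{\lambda}{(1-\theta^2)(1-\eta)}.$$
For large $n$, both lie in $(0,1)$.

In experiment 0, the analyst forms $\widetilde\chi$ by replacing each $\chi(w)$, independently with probability $\eta$, by a random sign of mean $-\widehat\Delta_w$. The last query is $\widetilde A\{Y-\lambda\widetilde\chi(W)\}$.

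Given the records and the procedure's state before the last query, the submitted signs are independent across cells in both experiments. In a correctly reconstructed empty cell, both have mean zero. In a correctly reconstructed cell with one participant, their means also agree:
$$\frac{\lambda Y}{1+\theta\widetilde AY}=\frac{\lambda Y-\lambda\theta\widetilde A}{1-\theta^2}=(1-\eta)\lambda'Y-\eta\widetilde A.$$

In any cell with $\nu$ participants, the conditional sign probabilities differ by $O\{(\nu+1)\theta\}$. They are at least $C_1^{-\nu-1}$, for a constant $C_1$ depending on $\lambda$. Their Kullback–Leibler divergence is thus at most $C_2^{\nu+1}\theta^2$ for another such constant.

*Comparison.* Define experiment $*$ from experiment 1 by making the outcomes in singleton cells independent fair signs. Keep the law of the other data, and the conditional law of the interaction given the data.

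Singleton outcomes are also fair signs in experiment 0. By convexity, each other outcome contributes $O(\theta^2)$ to the divergence between the data laws, and their expected number is at most $n/D$. For everything the procedure observes, the chain rule gives
$$\mathrm{KL}(0\,\|\,*)=O\Big(\theta^2\Big\{\frac nD+n\gamma^2+M\sum_{\nu\ge2}\frac{(C_2n/M)^\nu}{\nu!}\Big\}\Big)=O(D^{-1}+\gamma^2).$$
By Pinsker's inequality, the rejection probability in experiment $*$ is at most $\alpha+O\{(D^{-1}+\gamma^2)^{1/2}\}+o(1)$.

The likelihood ratio of experiment 1 to experiment $*$ is $\prod(1+\theta\widetilde A_iY_i)$, taken over singletons. This is the likelihood ratio for at most $n$ independent signs of mean $\theta$ against mean zero. The Neyman–Pearson lemma and the central limit theorem bound the power by $\pi_U+\epsilon+o(1)$ when $D$ is large and $\gamma$ is small. Some $\chi$ has power no greater than this average. Take $C=2D+1$.

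**Part (b).** With probability tending to one, no two participants share a cell. Put
$$Z_U=n^{-1/2}\sum_iq^U(X_i),\qquad Z_O=\{n(1-\lambda^2)\}^{-1/2}\sum_iq^O(X_i).$$
On the list $(q^U,0)$, the log likelihood ratio of what the procedure observes is $hZ_U-h^2/2+o_P(1)$. On $(q^U,q^O)$, it is $h'Z_O-h'^2/2+o_P(1)$, where $h'=h/\sqrt{1-\lambda^2}$. The claimed powers are therefore the respective Neyman–Pearson bounds.

Suppose a test $\varphi$ of limiting level at most $\alpha$ attains such a bound. Let $\mathcal L$ be the likelihood ratio, and let $\varphi^*=1(\mathcal L>\ell)$ have limiting size $\alpha$. Then
$$E_0\{(\varphi^*-\varphi)(\mathcal L-\ell)\}\le o(1).$$
The integrand is nonnegative and $\mathcal L$ has a continuous limit law, so $\varphi-\varphi^*\to0$ in null probability. The two decisions thus agree asymptotically with $1(Z_U>z_\alpha)$ and $1(Z_O>z_\alpha)$.

Now let the analyst submit $q^U$, followed by $0$ if $a_1>z_\alpha$ and by $q^O$ otherwise. Accuracy gives $a_1-Z_U\to0$ in probability. The null rejection probability is therefore
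$$P\{\max(Z_U,Z_O)>z_\alpha\}+o(1).$$
The limiting normal pair has correlation $\sqrt{1-\lambda^2}<1$, so the limit exceeds $\alpha$. This contradicts validity. ∎

## References

Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. *PODS*.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.

Dwork, C. and Yekhanin, S. (2008). New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*.

Feldman, V. and Steinke, T. (2018). Calibrating noise to variance in adaptive data analysis. *COLT*.

Jennison, C. and Turnbull, B. W. (1997). Group-sequential analysis incorporating covariate information. *JASA* 92.

Jung, C., Ligett, K., Neel, S., Roth, A., Sharifi-Malvajerdi, S. and Shenfeld, M. (2020). A new analysis of differential privacy's generalization guarantees. *ITCS*.

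Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. *Annals of Statistics* 11.

Li, X. and Zhao, A. (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.

Mehta, C. R. and Tsiatis, A. A. (2001). Flexible sample size considerations using information-based interim monitoring. *Drug Information Journal* 35.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.

Robbins, H. and Siegmund, D. (1974). Sequential tests involving two populations. *JASA* 69.

Sarfati, R. and Vilfort, V. (2026). "Post" pre-analysis plans: valid inference for non-preregistered specifications. Working paper.

Scharfstein, D. O., Tsiatis, A. A. and Robins, J. M. (1997). Semiparametric efficiency and its implication on the design and analysis of group-sequential studies. *JASA* 92.

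Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Annals of Statistics* 46.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability* 16.

Tsiatis, A. A. and Davidian, M. (2025). Independent increments and group sequential tests. arXiv:2506.15599.

Tsiatis, A. A., Davidian, M., Zhang, M. and Lu, X. (2008). Covariate adjustment for two-sample treatment comparisons in randomized clinical trials. *Statistics in Medicine* 27.

Van Lancker, K., Betz, J. and Rosenblum, M. (2022). Combining covariate adjustment with group sequential, information adaptive designs to improve randomized trial efficiency. arXiv:2201.12921.

Van Lancker, K., Díaz, I. and Vansteelandt, S. (2024). Automated, efficient and model-free inference for randomized clinical trials via data-driven covariate adjustment. arXiv:2404.11150.

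Wang, Y.-X., Lei, J. and Fienberg, S. E. (2016). A minimax theory for adaptive data analysis. arXiv:1602.04287.

Zhou, T., Gruber, S., Lee, H., Lee, W., Nie, L. and van der Laan, M. (2026). Improving efficiency and power in small rare-disease trials through prespecified, data-adaptive covariate adjustment. arXiv:2611.15071.
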